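# One Contraction for the Primal-Dual Sketch: A Short Recovery Proof for Big and High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual sketch of Wang, Lee, Mahdavi, Kolar and Srebro solves ridge regression to arbitrary precision through subproblems that are small in both sample size and dimension. We give a short proof of its recovery theorem. We first show that the iterative Hessian sketch, iterative dual random projection and their nested combinations are built from *one* primal-dual step. An orthogonality identity shows that this step is a contraction, and two applications of that fact prove the theorem, with a better dependence on the condition number. The published preprint's inequality is false without two qualifications, concerning units and very short inner loops. We identify both and give counterexamples. The same contraction also yields a convergent method with no inner loop.

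## 1 Introduction

Many learning problems come with a data matrix that is too tall and too wide to factor. Sketching replaces this matrix by a small random image of it (Woodruff, 2014). A single sketched problem gives only a coarse solution, but repeated correction gives an accurate one. The iterative Hessian sketch (IHS) of Pilanci and Wainwright (2016) does this with fewer samples, and the iterative dual random projection (IDRP) of Zhang et al. (2014) does it with fewer features.

Wang et al. (2016) observed that the two methods are dual to each other, and nested one inside the other to reduce both sizes. Their main guarantee, Theorem 5.9, bounds the error in terms of the numbers of outer and inner iterations. Its proof combines separate primal and dual recovery bounds with a comparison of three sequences of iterates. Throughout, references to that paper concern the arXiv version of October 2016.

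The one-sided methods have since received spectral analyses (Chowdhury et al., 2018; Lacotte and Pilanci, 2020; Kacham and Woodruff, 2022). Ozaslan et al. (2019) add momentum to the nested scheme. Dereziński et al. (2024) analyze other nested sketches through the stability of the Lanczos method. We know of no later proof of Theorem 5.9 itself.

In this paper we sketch the two optimality conditions together. They are coupled by a skew-symmetric matrix, so the data matrix cancels from a single inner product. This one cancellation controls both loops. The proof uses no singular value decomposition, no matrix perturbation bound and no auxiliary trajectory. Its probabilistic part needs only the scalar Bernstein inequality and a net.

Several ingredients are borrowed. The primal-dual fixed point form of ridge regression is standard; see Ribeiro and Richtárik (2018). Cancelling a skew coupling is a familiar device for saddle-point methods (He and Yuan, 2012). Testing optimality conditions against the error is the technique of Pilanci and Wainwright (2016) and of Wang et al. (2016). Comparing an inexact outer step with an exact one is classical for two-stage iterations (Frommer and Szyld, 1992), and Wang et al. also do so. Our contribution is the two-sided step and the reduction of the whole analysis to it.

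**Organization** Section 2 defines the step and expresses the algorithms through it. Section 3 states the guarantees and compares them with the original ones. Section 4 concludes, and Appendix A contains the remaining proofs.

**Notation** The data are $X\in\mathbb R^{n\times p}$, of rank $r\ge1$, and $y\in\mathbb R^n$. The regularization parameter is $\lambda>0$. We put
$$A=X/\sqrt n,\qquad b=y/\sqrt n,\qquad H=A^\top A+\lambda I,\qquad L=\lambda_{\max}(A^\top A),\qquad \kappa=L/\lambda .$$
We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_X=\|Aw\|$, and $\|w\|_H^2=\|w\|_X^2+\lambda\|w\|^2$. Thus
$$\|w\|_X\le\|w\|_H,\qquad \sqrt\lambda\,\|w\|\le\|w\|_H\le\sqrt{\lambda(1+\kappa)}\,\|w\|. \tag{1.1}$$
The row and column spaces of $X$ are $\mathrm{row}(X)$ and $\mathrm{col}(X)$. The sketching matrices are $\Pi\in\mathbb R^{n\times m}$ and $R\in\mathbb R^{p\times d}$, and we abbreviate $S=\Pi\Pi^\top$ and $T=RR^\top$.

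## 2 Iterative Sketching as a Single Primal-Dual Step

Let $w^*$ minimize the ridge objective
$$P(w)=\tfrac12\|b-Aw\|^2+\tfrac\lambda2\|w\|^2 .$$
The minimizer and its residual $\alpha^*$ are characterized by
$$\lambda w^*=A^\top\alpha^*,\qquad \alpha^*=b-Aw^*. \tag{2.1}$$
Given a pair $(w,\alpha)$, define $(w',\alpha')=\Phi(w,\alpha)$ by sketching only the *increments* on the right of (2.1):
$$\lambda w'=A^\top\big(\alpha+S(\alpha'-\alpha)\big),\qquad \alpha'=b-A\big(w+T(w'-w)\big). \tag{2.2}$$

To solve (2.2), put $z=R^\top(w'-w)$. Then $\alpha'=b-A(w+Rz)$, the first equation gives $w'$, and the definition of $z$ becomes
$$(R^\top A^\top SAR+\lambda I)\,z=R^\top\big[A^\top\big(\alpha+S(b-Aw-\alpha)\big)-\lambda w\big].$$
This system is positive definite, so $\Phi$ is well defined. One evaluation costs one solve with the $m\times d$ data matrix $\Pi^\top AR$, plus matrix-vector products. By (2.1), $(w^*,\alpha^*)$ is a fixed point for every choice of sketches. We write $\Phi_{\Pi,I}$ or $\Phi_{I,R}$ when one sketch is replaced by the identity.

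### 2.1 Hessian Sketch and Dual Random Projection as Special Cases

If $T=I$ and $\alpha=b-Aw$, then (2.2) gives
$$(A^\top SA+\lambda I)(w'-w)=-\nabla P(w),$$
which is the IHS update.

For an objective $F(v)+\frac\lambda2\|v\|^2$, the IDRP update is
$$z=\arg\min_{z}\ F(v+Rz)+\tfrac\lambda2\|z+R^\top v\|^2,\qquad v'=-\tfrac1\lambda\nabla F(v+Rz).$$
Stationarity in $z$ says exactly that $z=R^\top(v'-v)$. Hence
$$\lambda v'=-\nabla F\big(v+T(v'-v)\big). \tag{2.3}$$
For $F(v)=\frac12\|b-Av\|^2$, this is (2.2) with $S=I$.

### 2.2 Primal-Dual Sketch is the Same Step with One Variable Frozen

The method analyzed in Theorem 5.9 of Wang et al. (2016) approximates each IHS update by $k$ steps of IDRP. At the current point $w$, with $\alpha=b-Aw$, the IHS update minimizes $F(v)+\frac\lambda2\|v\|^2$ for
$$F(v)=\tfrac12\|\Pi^\top A(v-w)\|^2-\langle\alpha,Av\rangle .$$
Here $-\nabla F(v)=A^\top\big(\alpha+S(b-Av-\alpha)\big)$. So (2.3) says that $v'$ is the first component of $\Phi(v,\alpha)$, and the method reads as follows.

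---
**Algorithm 1:** Primal-dual sketch, with IHS outside and IDRP inside.

1. **Input:** data $X,y$, sketches $\Pi,R$, inner loop length $k\ge1$.
2. **Initialization:** $w^{(0)}=0$.
3. **For** $t=0,1,2,\dots$:
   - Set $\alpha=b-Aw^{(t)}$, and set $v_0=w^{(t)}$ (warm start) or $v_0=0$ (cold start).
   - For $j=0,\dots,k-1$, let $v_{j+1}$ be the first component of $\Phi(v_j,\alpha)$.
   - Set $w^{(t+1)}=v_k$.
---

We cover both starts, because the original pseudocode uses a warm start while the original proof uses the estimate for a cold one. That pseudocode (their Algorithm 6) also nests the loops in the opposite order from their theorem. We treat that order in Section 3.3.

## 3 Theoretical Analysis

We use the original model: the entries of $\sqrt m\,\Pi$ and $\sqrt d\,R$ are independent and $1$-sub-Gaussian, with mean zero and variance one. The unit spheres of $\mathrm{col}(X)$ and $\mathrm{row}(X)$ have the same Gaussian width $\mathbb W=\mathbb E\|g\|$, where $g\sim\mathcal N(0,I_r)$. For a failure probability $0<\delta\le\frac12$ and a universal constant $C_0$, put
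$$\eta_1=C_0\sqrt{\frac{\mathbb W^2}{m}}\log\frac1\delta,\qquad \eta_2=C_0\sqrt{\frac{\mathbb W^2}{d}}\log\frac1\delta .$$
The original rates are $\eta_i/(1-\eta_i)$, which presupposes $\eta_1,\eta_2<1$. We assume this throughout. Our rates are the smaller numbers
$$\rho_i=\eta_i/2<1/2 .$$

### 3.1 A contraction bound for the sketched step

The first lemma is the standard subspace embedding property, which we prove for completeness.

**Lemma 3.1.** *There is a universal $C_0$ such that the following event $\mathcal E$ has probability at least $1-\delta$. For all $f,f'\in\mathrm{col}(X)$ and $e,e'\in\mathrm{row}(X)$,*
$$|\langle f',(S-I)f\rangle|\le\tfrac{\eta_1}3\|f'\|\|f\|,\qquad |\langle e',(T-I)e\rangle|\le\tfrac{\eta_2}3\|e'\|\|e\| .$$

All the guarantees below are deterministic consequences of $\mathcal E$.

**Lemma 3.2.** *Assume $\mathcal E$. If two inputs of $\Phi$ differ by $(e,f)\in\mathrm{row}(X)\times\mathrm{col}(X)$, then the difference $(e',f')$ of the outputs satisfies*
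$$\lambda\|e'\|^2+\|f'\|^2\le\rho_2^2\,\lambda\|e\|^2+\rho_1^2\,\|f\|^2 .$$
*The same holds for $\Phi_{\Pi,I}$ with $\rho_2$ replaced by $0$, and for $\Phi_{I,R}$ with $\rho_1$ replaced by $0$.*

**Remark.** The inputs $(0,b)$ and $(w^*,\alpha^*)$ differ by $(-w^*,Aw^*)$. Applying the lemma to $\Phi_{\Pi,I}$ and $\Phi_{I,R}$ gives the one-step bounds
$$\|\widehat w_{\rm HS}-w^*\|_X\le\rho_1\|w^*\|_X,\qquad \|\widehat w_{\rm DRP}-w^*\|\le\rho_2\|w^*\|.$$
This proves Theorem 5.2 of Wang et al. (2016), whose two dual bounds are rescalings of these.

### 3.2 Recovery by the primal-dual sketch

**Theorem 3.3.** *Assume $\mathcal E$, and let $\theta=\sqrt{1+\kappa}\,\rho_2^k$. If $\theta\le1/3$, then for either start and all $t\ge0$, Algorithm 1 satisfies $\|w^{(t)}-w^*\|_H\le\|w^*\|_H$ and*
$$\|w^{(t)}-w^*\|_X\le\rho_1^t\|w^*\|_X+3\theta\|w^*\|_H. \tag{3.1}$$
*With the warm start, and for any value of $\theta$,*
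$$\|w^{(t)}-w^*\|_H\le\big(\rho_1+\tfrac32\theta\big)^t\|w^*\|_H. \tag{3.2}$$

In our notation, Theorem 5.9 of Wang et al. (2016) asserts that with probability at least $1-\delta$,
$$\|w^{(t+1)}-w^*\|_X\le\Big(\frac{\eta_1}{1-\eta_1}\Big)^t\|w^*\|_X+10\kappa^2\Big(\frac{\eta_2}{1-\eta_2}\Big)^k\|w^*\|. \tag{3.3}$$
Unlike (3.1), this inequality depends on units. The rescaling $(X,y,\lambda)\to(cX,cy,c^2\lambda)$ leaves $\kappa$, $w^*$ and every $w^{(t)}$ unchanged. It multiplies each term of (3.3) by $c$, except the last. We therefore choose units in which
$$3(1+\kappa)\sqrt\lambda\le10\kappa^2. \tag{3.4}$$
Every instance satisfies (3.4) after such a rescaling. None is needed when $\lambda\le\min\{1,L\}$, which includes the regime of their Section 5.4.

**Corollary 3.4.** *Assume (3.4). On $\mathcal E$, and hence with probability at least $1-\delta$, the following hold for all $t\ge0$ and $k\ge1$.*

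*(a) If $\theta\le1/3$, then (3.3) holds. If $\theta>1/3$, the right side of (3.3) is at least $\|w^*\|_X$. Thus (3.3) holds whenever it promises any improvement over the initial point $0$.*

*(b) If the output $w^{(t+1)}$ is replaced by $0$ when $P(w^{(t+1)})>P(0)$, then (3.3) holds with no restriction on $\theta$.*

*Proof.* By (1.1) and (3.4),
$$3\theta\|w^*\|_H\le3(1+\kappa)\sqrt\lambda\,\rho_2^k\|w^*\|\le10\kappa^2\rho_2^k\|w^*\| .$$
So the last term of (3.3) is at least $3\theta\|w^*\|_H$. If $\theta\le1/3$, then (3.1) implies (3.3). Otherwise that term is at least $\|w^*\|_H\ge\|w^*\|_X$. This proves (a).

For (b), note that $P(w)-P(w^*)=\frac12\|w-w^*\|_H^2$. The tested output therefore has error at most $\|w^*\|_H$, which suffices if $\theta>1/3$. If $\theta\le1/3$, Theorem 3.3 shows that no replacement occurs. $\square$

Neither qualification can be dropped.

**Proposition 3.5.** *For Gaussian sketches and either start, (3.3) fails with probability arbitrarily close to one:*

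*(i) on some instances that satisfy $\theta\le1/3$ but not (3.4);*

*(ii) on some instances that satisfy (3.4) but not $\theta\le1/3$.*

**Remark.** Theorem 3.3 gives the following iteration counts.

- Corollary 5.10 of Wang et al. (2016) follows when $\lambda\le1\le L$ and the target error is $\epsilon\le\|w^*\|_X$. Its values of $t$ and $k$ ensure $\rho_1^t\le\epsilon/(4\|w^*\|_X)$ and $\rho_2^k\le\lambda\epsilon/(40L^2\|w^*\|)\le1/(40\kappa)$. Hence $\theta\le1/3$, and (3.1) is at most $\epsilon/4+6\kappa\rho_2^k\|w^*\|\le\epsilon$.
- With a warm start, $k$ need not grow with the accuracy. For $k=\lceil\log_2(6\sqrt{1+\kappa})\rceil$, the rate in (3.2) is at most $3/4$. Relative error $\epsilon$ in $\|\cdot\|_H$ then takes $O(\log(2+\kappa)\log(1/\epsilon))$ small solves. The original count is quadratic in $\log(1/\epsilon)$.

### 3.3 The opposite nesting and a single loop

This subsection is not needed for Theorem 3.3. Algorithm 6 of Wang et al. (2016) has IDRP outside and IHS inside. At the current point $w$, it sets $z_0=0$ and, writing $\alpha_j=b-A(w+Rz_j)$, solves
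$$(R^\top A^\top SAR+\lambda I)(z_{j+1}-z_j)=R^\top A^\top\alpha_j-\lambda(R^\top w+z_j) \tag{3.5}$$
for $j=0,\dots,k-1$. It then moves to $A^\top\alpha_k/\lambda$.

**Proposition 3.6.** *On $\mathcal E$, this method started at $0$ satisfies*
$$\|w^{(t)}-w^*\|\le\big(\rho_2+(\kappa+\sqrt\kappa)\rho_1^k\big)^t\|w^*\| .$$

One can also keep both components of $\Phi$ and dispense with nesting.

**Corollary 3.7.** *Let $(w^{(t+1)},\alpha^{(t+1)})=\Phi(w^{(t)},\alpha^{(t)})$, starting from $(0,b)$. On $\mathcal E$,*
$$\lambda\|w^{(t)}-w^*\|^2+\|\alpha^{(t)}-\alpha^*\|^2\le\max(\rho_1,\rho_2)^{2t}\,\|w^*\|_H^2 .$$

*Proof.* The initial error $(-w^*,Aw^*)$ lies in $\mathrm{row}(X)\times\mathrm{col}(X)$, and by (2.2) so does every later error. Apply Lemma 3.2 $t$ times. $\square$

By (1.1), this method reaches relative error $\epsilon$ in $\|\cdot\|_H$ after $\lceil\log_2(\sqrt{1+\kappa}/\epsilon)\rceil$ small solves in total.

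## 4 Conclusion and Discussion

The recovery theorem for the primal-dual sketch follows from one orthogonality identity. The condition number enters the proof only in passing between the Euclidean norm, in which the inner loop contracts, and the norm $\|\cdot\|_H$ used for the outer loop.

Proposition 3.5(ii) shows that this change of norm has a real cost: a short inner loop can amplify the error at every outer step. The original argument misses this because it bounds the accumulated distance between the exact and inexact trajectories by the estimate for a single inner loop. The single-loop method never changes norm during the iteration, so its rate does not involve $\kappa$.

We have not treated the conjugate gradient variants or the approximately low-rank bounds of Wang et al. (2016). It would be interesting to see whether the step (2.2) simplifies them too.

## A Appendix

Sections A.1–A.3 contain the entire proof of Theorem 3.3.

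### A.1 Proof of Lemma 3.1

*Proof.* We use two textbook facts (Vershynin, 2018, Sections 2.8 and 4.2).

- If $\xi_1,\dots,\xi_m$ are independent and $1$-sub-Gaussian with $\mathbb E\xi_i^2=1$, then $\mathbb P\big(|\frac1m\sum_i\xi_i^2-1|>s\big)\le2e^{-cms^2}$ for $0<s\le1$, with $c>0$ universal.
- The unit sphere of an $r$-dimensional space has a $\frac14$-net with at most $9^r$ points.

For a fixed unit vector $u$, the coordinates of $\sqrt m\,\Pi^\top u$ are such variables $\xi_i$. So $|\langle u,(S-I)u\rangle|\le\eta_1/6$ on a whole net of the unit sphere of $\mathrm{col}(X)$, except with probability $2\cdot9^re^{-cm\eta_1^2/36}$.

Now $\mathbb W\ge\mathbb E\|g\|_1/\sqrt r=\sqrt{2r/\pi}$, so $m\eta_1^2\ge0.4\,C_0^2\,r\log(1/\delta)$. Also $r\log9+\log(4/\delta)\le7r\log(1/\delta)$. The exceptional probability is therefore at most $\delta/2$ for a large universal $C_0$.

Let $M$ be the norm of the symmetric bilinear form $\langle f',(S-I)f\rangle$ on $\mathrm{col}(X)$. It equals $|\langle u,(S-I)u\rangle|$ for some unit vector $u$ in that space. Moving $u$ to the net changes this value by at most $M/2$. Hence $M\le\eta_1/6+M/2$, that is, $M\le\eta_1/3$. The same argument applies to $T$, and a union bound finishes the proof. $\square$

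### A.2 Proof of Lemma 3.2

*Proof.* Put $\tilde e=e+T(e'-e)$ and $\tilde f=f+S(f'-f)$. Subtracting the two copies of (2.2) gives
$$\lambda e'=A^\top\tilde f,\qquad f'=-A\tilde e .$$
Hence $e'\in\mathrm{row}(X)$, $f'\in\mathrm{col}(X)$, and
$$\lambda\langle e',\tilde e\rangle+\langle f',\tilde f\rangle=\langle\tilde f,A\tilde e\rangle-\langle A\tilde e,\tilde f\rangle=0 .$$
Written out, this identity is
$$\lambda\langle e',Te'\rangle+\langle f',Sf'\rangle=\lambda\langle e',(T-I)e\rangle+\langle f',(S-I)f\rangle .$$
Apply $\mathcal E$ to both sides. Since $\eta_i/3=\frac23\rho_i\le\frac13$, we get
$$\tfrac23\big(\lambda\|e'\|^2+\|f'\|^2\big)\le\tfrac23\big(\rho_2\lambda\|e'\|\|e\|+\rho_1\|f'\|\|f\|\big).$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ gives the claim. If a sketch is the identity, its term on the right vanishes. $\square$

### A.3 Proof of Theorem 3.3

*Proof.* Write $e_t=w^{(t)}-w^*$. Fix $t$, let $\alpha=b-Aw^{(t)}$, and let $(\bar w,\bar\alpha)=\Phi_{\Pi,I}(w^{(t)},\alpha)$ be the exact IHS step. By (2.1) and (2.2), the vectors $w^*$, $w^{(t)}$, $\bar w$ and $v_j$ all lie in $\mathrm{row}(X)$.

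*Outer step.* We have $\alpha-\alpha^*=-Ae_t$ and $\bar\alpha-\alpha^*=-A(\bar w-w^*)$. Comparing with the fixed point $(w^*,\alpha^*)$, Lemma 3.2 gives
$$\|\bar w-w^*\|_H\le\rho_1\|e_t\|_X .$$

*Inner loop.* We have $\Phi(\bar w,\alpha)=(\bar w,\bar\alpha)$, since $T$ then acts on a zero increment in (2.2). Lemma 3.2 with $f=0$ gives $\|v_{j+1}-\bar w\|\le\rho_2\|v_j-\bar w\|$. By (1.1),
$$\|w^{(t+1)}-\bar w\|_H\le\theta\|v_0-\bar w\|_H .$$

The triangle inequality and $\rho_1\le\frac12$ now yield
$$\|e_{t+1}\|_H\le\rho_1\|e_t\|_X+\theta\big(\|v_0-w^*\|_H+\tfrac12\|e_t\|_H\big). \tag{A.1}$$
For the warm start $v_0-w^*=e_t$, and (3.2) follows.

Now let $\theta\le1/3$, and suppose $\|e_t\|_H\le\|w^*\|_H$, as holds for $t=0$. For either start, (A.1) gives
$$\|e_{t+1}\|_X\le\|e_{t+1}\|_H\le\rho_1\|e_t\|_X+\tfrac32\theta\|w^*\|_H\le\|w^*\|_H .$$
By induction this holds for every $t$. Unrolling it, with $\sum_{j\ge0}\rho_1^j\le2$, proves (3.1). $\square$

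### A.4 Proof of Proposition 3.5

*Proof.* Take $k=1$ and $A$ square, diagonal and invertible, so that any $w^*$ arises from some $b$. Eliminating $\alpha'$ from (2.2) gives
$$(ASAT+\lambda I)\,w^{(t+1)}=Hw^*+(ASAB-A^2)\,w^{(t)}, \tag{A.2}$$
where $B=T$ for the warm start and $B=I$ for the cold start.

(i) Let $n=p=1$, $A=m$, $\lambda=m^2$ and $w^*=1$, so that $\kappa=1$. Fix $d$ large enough that $\theta\le1/3$, and let $m\to\infty$. Then $S\to1$ in probability. Put $\tau=(T-1)/(T+1)$, which is almost surely nonzero. By (A.2), $|w^{(2)}-w^*|$ tends in probability to $\tau^2$ for the warm start and to $|\tau|$ for the cold start. But (3.3) at $t=1$, divided by $m$, bounds this quantity by $\eta_1/(1-\eta_1)+O(1/m)$, which tends to $0$.

(ii) Let $n=p=2$, $A=\mathrm{diag}(1,\sigma)$, $\lambda=\sigma^2$ and $w^*=(1,0)^\top$, with $0<\sigma\le1$. Then $L=1$ and (3.4) holds. Fix $m,d\ge2$ with $\eta_1,\eta_2<\frac12$. Almost surely, $S$ and $T$ are positive definite with nonzero off-diagonal entries. Fix such a realization and let $\sigma\to0$.

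With $J=SAT+\mathrm{diag}(\sigma^2,\sigma)$, equation (A.2) becomes
$$w^{(t+1)}=J^{-1}\big[(1+\sigma^2)w^*+(SAB-A)w^{(t)}\big].$$
Put $D=\mathrm{diag}(1,0)$ and $\Delta=\det S\det T+S_{11}T_{11}>0$. Then $J\to SDT$ and $\det J=\sigma\Delta+O(\sigma^2)$, so
$$\sigma J^{-1}\to N:=\mathrm{adj}(SDT)/\Delta,\qquad N_{11}=S_{21}T_{12}/\Delta\ne0 .$$
Since $SDT$ is singular and $T$ is invertible, $NSD=0$. By induction, $\sigma^tw^{(t)}\to(-ND)^{t-1}Nw^*$ for $t\ge1$. In particular, the first coordinate of $\sigma^5w^{(5)}$ tends to $N_{11}^5\ne0$.

At $t=4$, the left side of (3.3) thus grows like $\sigma^{-5}$, while the right side is $O(\sigma^{-4})$. So (3.3) fails for all small $\sigma$, for almost every realization. Its failure probability therefore tends to one. $\square$

### A.5 Proof of Proposition 3.6

*Proof.* Let $w=w^{(t)}$ and $e=w-w^*\in\mathrm{row}(X)$. Since $AR(z_{j+1}-z_j)=\alpha_j-\alpha_{j+1}$, equation (3.5) says that $z_{j+1}=R^\top(w'-w)$, where $\lambda w'=A^\top\big(\alpha_j+S(\alpha_{j+1}-\alpha_j)\big)$. Thus $\alpha_{j+1}$ is the second component of $\Phi(w,\alpha_j)$.

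Let $(\bar w,\bar\alpha)=\Phi_{I,R}(w,\alpha_0)$. Then $\lambda\bar w=A^\top\bar\alpha$ and $\Phi(w,\bar\alpha)=(\bar w,\bar\alpha)$. The vectors $\alpha^*$, $\bar\alpha$ and $\alpha_j$ all lie in $b+\mathrm{col}(X)$. Lemma 3.2 gives first
$$\|\bar w-w^*\|\le\rho_2\|e\|,\qquad\|\bar\alpha-\alpha^*\|\le\sqrt\lambda\,\|e\|,$$
and then, since $\alpha_0-\alpha^*=-Ae$,
$$\|\alpha_k-\bar\alpha\|\le\rho_1^k\|\alpha_0-\bar\alpha\|\le\rho_1^k(\sqrt L+\sqrt\lambda)\|e\| .$$
Therefore $w^{(t+1)}-\bar w=A^\top(\alpha_k-\bar\alpha)/\lambda$ has norm at most $(\kappa+\sqrt\kappa)\rho_1^k\|e\|$. Add the bound on $\|\bar w-w^*\|$ and iterate. $\square$
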